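# Self-Consistency Singles Out Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of mutual information (MI) are often judged by three self-consistency tests: independence, data processing and additivity. Many quantities besides MI pass these tests, so one might hope for a tractable alternative among them. We prove that, even with exact likelihoods and exact conditional samplers, every measure that passes the tests is either a continuous function of MI or needs a number of oracle calls exponential in the dimension. For bounded critics with an unknown partition function, the only tractable fully additive measure is the symmetrized KL information, up to scale. Under a standard cryptographic assumption, MI remains the only tractable fully additive measure when the estimator can read the code of the generative model. Finally, any density-ratio estimator that approximately passes the tests on all distributions is close to a multiple of MI wherever the log density ratio is concentrated.

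## 1 Introduction

Variational estimators of mutual information are widely used to measure and optimize dependence between high dimensional variables (Barber & Agakov, 2003; Belghazi et al., 2018; van den Oord et al., 2018). Their statistical difficulties are well documented. Distribution-free lower confidence bounds grow only logarithmically with the sample size (McAllester & Stratos, 2020). Common estimators have variance exponential in the true MI, even at the optimal critic (Song & Ermon, 2020).

Song and Ermon also introduced three *self-consistency tests*, and every estimator they examined failed at least one. They regarded the tests as necessary but not sufficient for accuracy, and they suggested looking for other measures of information. This leaves two questions. Which measures pass the tests and can also be estimated? And what have we learned about an estimator that passes?

The tests alone say little. They are passed by Rényi informations, by the common informations of Gács and Körner (1973) and Wyner (1975), and by the information bottleneck Lagrangian. They are also passed by maxima and geometric means of such measures.

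We show that tractability removes all of these alternatives. Given perfect generative models, a self-consistent measure is either a continuous function of MI or exponentially hard to estimate (Theorem 1). No continuity, convexity, symmetry or chain rule is assumed. We give the corresponding classification for discriminative estimators (Theorem 2) and for polynomial-time estimators that can inspect the model (Theorem 3). We then show, with explicit constants, that passing the tests implies accuracy up to scale (Theorem 4).

The main obstacle is that local processing is irreversible. Correlated variables generally cannot be turned into shared random bits at the rate given by their MI, nor produced from shared bits at that rate. We construct distributions for which both conversions are possible at nearly that rate, and which an efficient estimator cannot distinguish from the given ones.

## 2 Background and Related Work

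### 2.1 Notations

Logarithms are in base 2. A *source* $P$ is the distribution of a pair $(X,Y)$ on finite alphabets, and its *size* is the size of the larger alphabet. It is a *$d$-bit source* if both alphabets lie in $\{0,1\}^d$. We write $Q$ for the product of the marginals. The density ratio $r(x,y)=p(x,y)/(p(x)p(y))$ is defined where $p(x)p(y)>0$. The mutual information and the lautum information (Palomar & Verdú, 2008) are
$$I(P)=\mathbb E_P[\log r],\qquad L(P)=-\mathbb E_Q[\log r].$$

The source $P\otimes P'$ concatenates two independent pairs, and $P^k$ is the $k$-fold product. We write $P'\preceq P$ if $P'$ is the law of $(g(X),h(Y))$ for maps $g,h$ that may use private randomness. We write $P\equiv P'$ if this holds in both directions.

In the source $E_M$, the variable $X=Y$ is uniform on $M$ symbols. In $U_M$, the two variables are uniform and independent. We put $C_{M,\lambda}=(1-\lambda)E_M+\lambda U_M$.

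### 2.2 Self-consistent measures of dependence

**Definition 1.** A real-valued function $D$ on sources is *self-consistent* if it satisfies the following.

1. (Independence) $D(P)=0$ when $X$ and $Y$ are independent.
2. (Data processing) $D(P')\le D(P)$ when $P'\preceq P$.
3. (Additivity) $D(P\otimes P)=2D(P)$.

It is *fully additive* if $D(P\otimes P')=D(P)+D(P')$ for all $P,P'$.

These are the tests of Song and Ermon (2020), with random maps allowed as in their experiments on random image transformations. For a fully additive measure, deterministic maps suffice, because private randomness is an independent source.

**Axiomatic results.** Characterizations of MI use additional axioms, such as continuity and strong additivity (Fullwood, 2021). Mu et al. (2021) represent additive divergences as mixtures of Rényi divergences, and Pomatto et al. (2023) obtain combinations of KL divergences from further axioms. Applied to $(P,Q)$, these last two results would require monotonicity under *joint* processing of $(X,Y)$. That makes a measure depend only on the law of $r$, which local processing does not. Rubboli et al. (2026) review the subject and note that MI is much less well understood axiomatically than entropy.

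**Estimation results.** With samples and probability queries, Shannon entropy can be estimated from polylogarithmically many calls in the alphabet size (Canonne & Rubinfeld, 2014). Rényi entropy of order above one needs polynomially many (Caferov et al., 2015). This contrast within one family is the closest precedent for Theorem 1. Kong (2026) and Aznag et al. (2026) study data-processing measures with exactly unbiased estimators, a requirement that makes the measure a polynomial. Proposed alternatives to MI, such as those of Ozair et al. (2019) and Xu et al. (2020), give up data processing.

## 3 Variational estimation as oracle access

A variational estimator first learns a model, then samples from it or evaluates it. We grant the first step for free and count only oracle calls. Estimators may be randomized and adaptive, and their computation is unrestricted.

- With *generative access*, a call draws from $P$, draws from $P(\cdot\mid x)$ or $P(\cdot\mid y)$, or returns the exact value of $p(x)$, $p(y)$ or $p(x,y)$.
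- With *critic access*, a call draws from $P$ or returns $T(x,y)=\log r(x,y)+c_0$. The critic is *normalized* if $c_0=0$. It is *unnormalized* if the estimator must succeed for every unknown constant $c_0$.

Calls whose answer is undefined return an error symbol. All the estimators compared by Song and Ermon can be run, at their optimal parameters, from a normalized critic. The MINE objective determines only an unnormalized one. Lower bounds in any of these models also apply to estimators trained from samples alone.

**Definition 2.** An estimator has *error* $\Delta$ on a class of sources if, on each of them, its output is within $\Delta$ of $D$ with probability at least $2/3$. Unless stated otherwise, the class consists of all $d$-bit sources.

- $D$ is *easy* if, for each $\varepsilon>0$, error $\varepsilon d$ is achievable with a number of calls independent of $d$.
- $D$ is *hard* if there is $c>0$ such that, for all large $d$, error $cd$ is not achievable with $2^{cd}$ calls.

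Table 1 summarizes the classification.

| Category | Access | Sources | Tractable measures | Result |
|---|---|---|---|---|
| Generative | oracle | all | $aI$ | Theorem 1 |
| Generative | code | rational | $aI$ | Theorem 3 (conditional) |
| Discriminative | normalized critic | bounded $\log r$ | $aI+bL$ | Theorem 2 |
| Discriminative | unnormalized critic | bounded $\log r$ | $a(I+L)$ | Theorem 2 |

*Table 1: The tractable measures that are self-consistent and fully additive. Here $a,b\ge0$.*

## 4 Limitations of alternative measures of information

### 4.1 Every alternative requires exponentially many calls

**Theorem 1.** *Let $D$ be self-consistent, and consider generative access. If*
$$D=\varphi(I)\quad\text{for a continuous nondecreasing }\varphi\text{ with }\varphi(2t)=2\varphi(t),$$
*then $D$ is easy. Otherwise $D$ is hard. In particular, a fully additive $D$ is either a nonnegative multiple of $I$ or hard.*

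All proofs are in Appendix A. Every measure of the displayed form is self-consistent, so the classification is exact. The function $\varphi$ appears only because the additivity test uses two copies of the same source. Since $\varphi$ is nondecreasing, no tractable measure can reverse the order in which MI ranks two representations.

The theorem gives exponential lower bounds for all the alternatives named in the introduction at once. It applies to measures that are sensitive to rare events, such as Rényi informations. It also applies to measures that are not functions of the law of $r$, such as the common informations.

### 4.2 Without the partition function, one measure remains

Call a source *positive* if $r>0$ wherever it is defined. Positive sources are closed under products and local processing. In this subsection, easy and hard refer to $d$-bit sources with $|\log r|\le d$.

**Theorem 2.** *Let $D$ be self-consistent and fully additive on positive sources.*

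*(a) With a normalized critic, $D$ is easy if $D=aI+bL$ for some $a,b\ge0$, and hard otherwise.*

*(b) With an unnormalized critic, $D$ is easy if $D=a(I+L)$ for some $a\ge 0$, and hard otherwise.*

The sum $J=I+L$ is the symmetrized KL information. It is well known that partition functions cancel from it (see, e.g., Aminian et al., 2021). From $n$ pairs, it has the unbiased estimator
$$\hat J=\frac1n\sum_i T(x_i,y_i)-\frac1{n(n-1)}\sum_{i\ne j}T(x_i,y_j).$$
This estimator is unchanged when any function $f(x)+g(y)$ is added to $T$. On $P^k$ its variance is $O(k/n)$, whereas the variance bounds of Song and Ermon are exponential in $k$. The new content of part (b) is that no other fully additive measure avoids the partition function.

### 4.3 Reading the model does not help

An estimator might inspect the weights of a model in addition to calling it. Define a *program* for a source to be a pair of Boolean circuits. The first samples the source from independent uniform integers, whose ranges are given in binary. The second returns the exact rational values of $p(x)$, $p(y)$ and $p(x,y)$ whenever $p(x)p(y)>0$.

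We use the decisional Diffie–Hellman (DDH) assumption in the following form. There are groups of $\kappa$-bit prime order, with generators $g$ and polynomial-size circuits for multiplication, in which polynomial-size circuits distinguish $(g^u,g^w,g^{uw})$ from a uniform triple only with negligible advantage.

**Theorem 3.** *Assume DDH, and let $D$ be self-consistent and fully additive. Randomized polynomial-size circuits can estimate $D$ with error $1$ from every program if and only if, for some $a\ge0$, $D=aI$ on all sources with rational probabilities.*

## 5 Self-consistency implies accuracy

We now consider a single estimator in a fixed dimension. It need not have any intended target. Strings shorter than $d$ bits are padded with zeros.

**Theorem 4.** *Consider an estimator on $d$-bit sources that makes $q$ calls with a normalized critic, and assume $s:=\lceil2\log q\rceil+6\le d/12$. Suppose that on each source $P$ its output is within $\eta$ of a number $\hat I(P)$ with probability at least $2/3$. Suppose also that*

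1. *$\hat I(P')\le\hat I(P)+\eta$ whenever $P'\preceq P$;*
2. *$|\hat I(P\otimes P')-\hat I(P)-\hat I(P')|\le\eta$ whenever the bit lengths of $P$ and $P'$ sum to at most $d$.*

*Put $a=\hat I(E_{2^d})/d$. Let $P$ have at most $d/4$ bits, and let $-s\le u\le v\le d/4$ be integers with $P(u\le\log r\le v)\ge1-1/(20q)$. Then*
$$au-11\eta\ \le\ \hat I(P)\ \le\ a(v+s)+11\eta .$$

For example, suppose the estimator is calibrated on the single source $E_{2^d}$, so that $a=1$, and suppose $\log q=o(d)$. Fix a source $P_0$, and let $P=P_0^k$ have at most $d/8$ bits. For $q\ge2$, Hoeffding's inequality gives
$$\hat I(P)=I(P)+O\big(\sqrt{k\log q}+\log q+\eta\big).$$

Some dependence on the spread of $\log r$ is necessary. The Rényi information $-d\log\mathbb E_P[r^{-1/d}]$ passes the tests exactly and can be estimated to constant error with $O(d^2)$ calls. It differs from $I$ by $\Theta(d)$ when $\log r$ takes two equally likely values that are $\Theta(d)$ apart.

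## 6 Discussion

A tractable replacement for MI must give up one of the tests or restrict the class of distributions. The symmetrized KL information takes the second route, since it is finite only on positive sources.

Our upper bounds assume exact models and do not address how to learn them. The lower bounds are worst-case, and their exponent depends on the measure. Theorem 4 requires the tests to hold on all sources, so it does not certify an estimator that has only been checked on a benchmark. We leave open whether Theorem 1 still holds when the oracle also returns marginals of arbitrary subsets of coordinates.

## A Proofs

### A.1 Reductions for the models of Section 3

An estimator is *blind* if it makes calls only on symbols that it has received, and refers to them only by their order of arrival. It does not see the symbols and is not told which are equal. The first lemma is the usual random relabeling argument. Both lemmas hold for each kind of access.

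**Lemma 1.** *For every $q$-call estimator on $d$-bit sources there is a blind $q$-call estimator with the following property. For each source $A$ of size at most $2^{d/2}$, there is a random $d$-bit source $\tilde A\equiv A$, with the same values of $r$, such that the blind output on $A$ and the original output on $\tilde A$ are within total variation $6q^22^{-d/4}$.*

*Proof.* Assume the bound is below 1. To form $\tilde A$, append $\lfloor d/4\rfloor$ private uniform bits to each variable. Then embed each alphabet in $\{0,1\}^d$ by a uniformly random injection.

The blind estimator runs the original one. It names each received symbol by a uniformly random string not yet used on that side. It treats all other strings as having probability zero, and it rescales densities to account for the appended bits.

Reveal the injections only as needed. The simulation is exact unless one of two events occurs. The first is that two received symbols on one side have the same appended bits, which has probability at most $2q^22^{-d/4}$. The second is that a string first used in a query is the name of a symbol. This has probability at most $2q\,2^{3d/4}/(2^d-2q)\le4q2^{-d/4}$. ∎

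Consider sequences of possibly random sources of size $2^{O(k)}$. We write $A_k\sim B_k$ if, for some $c>0$, the outputs of blind $2^{ck}$-call estimators on $A_k$ and $B_k$ are within total variation $o(1)$, uniformly over the estimators. In the setting of Section 4.2, we also require $|\log r|=O(k)$. For unnormalized access, each source comes with a chosen constant $c_0$.

**Lemma 2.** *Let $D$ be self-consistent and not hard. Suppose that $A_k\sim B_k$, and that always $D(A_k)\ge\alpha_k$ and $D(B_k)\le\beta_k$. For every $\varepsilon>0$, there are arbitrarily large powers of two $k$ with*
$$\alpha_k\le\beta_k+\varepsilon k.$$
*The same $k$ can be used for finitely many such pairs.*

*Proof.* Choose $C\ge1$ and $c\le1$ that are valid for all the pairs, with sizes at most $2^{Ck}$ and, where required, $|\log r|\le Ck$. Let $c'=\min(c,\varepsilon)/(64C)$. Since $D$ is not hard, there are arbitrarily large $d$ for which error $c'd$ is achievable with $q\le2^{c'd}$ calls.

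Take the power of two $k$ with $16Ck\le d<32Ck$. Then $q\le2^{ck/2}$, the error is at most $\varepsilon k/2$, and $q^22^{-d/4}=o(1)$. By Lemma 1, the outputs on $\tilde A_k$ and $\tilde B_k$ are within total variation $o(1)$. The first is at least $\alpha_k-\varepsilon k/2$ with probability at least $2/3$. The second is at most $\beta_k+\varepsilon k/2$ with probability at least $2/3$. These two ranges must therefore intersect. ∎

### A.2 Proofs in Section 4.1

In this subsection, $\sim$ refers to generative access. The draws of a blind estimator form a forest. A joint draw adds two adjacent vertices, and a conditional draw adds a vertex adjacent to the one conditioned on.

We use two auxiliary sources. For $N\ge4$, define $K_N$ on $[N]^2$ by
$$K_N(u,v)=\begin{cases}1/N,&u=v\in\{1,2\},\\ 3/N^2,&u=v\ge3,\\ 1/N^2,&u\ne v,\ \ u,v\ge3,\\0,&\text{otherwise.}\end{cases}$$
Its marginals are uniform, and $I(K_N)>0$.

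For $n$ a power of two, define the *tag* $G(n,\theta)$ as follows. With probability $\theta$, $X$ is a uniform point of $\mathbb F_n^2$ and $Y$ is a uniform nonvertical line through $X$. Otherwise $X=Y=\bot$. Note that $G(n,1)\preceq E_{n^3}$.

**Lemma 3.** *(a) If $A_k$ has size $2^{O(k)}$, then $A_k\otimes K_{2^k}\sim A_k\otimes U_{2^k}$.*

*(b) For fixed $N$, we have $G(n_k,\theta_k)\preceq K_N^k$ with $n_k=2^{\lfloor k/(3N)\rfloor}$ and some $\theta_k\ge1-e^{-k/(4N)}$.*

*Proof.* (a) Let $N=2^k$. As long as all received coordinates in $[N]$ are distinct and at least 3, the sources $K_N$ and $U_N$ give the same probability to every draw and the same answer to every query. Under $U_N$, this condition fails within $q$ calls with probability at most $(4q+2q^2)/N$.

(b) Both parties know which of the $k$ coordinates lie in $\{1,2\}$, and each such coordinate is a shared uniform bit. Their number is binomial with mean $2k/N$. By the Chernoff bound, it is at least $k/N$ with probability $\theta_k\ge1-e^{-k/(4N)}$. In that case the parties use $3\log n_k$ of the bits to choose a point and a line through it. Otherwise both output $\bot$. ∎

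An adaptive estimator might try to reach atypical sequences by repeatedly conditioning on the least typical one it has seen. The next lemma rules this out. The *type* of a sequence is its empirical distribution.

**Lemma 4.** *Fix $P$ and $\gamma>0$. There is $c>0$ such that, with probability $1-o(1)$, any adaptively grown forest of $2^{ck}$ draws from $P^k$ contains only sequences whose type has probability at least $2^{-\gamma k}$.*

*Proof.* Discard symbols of probability zero. For a sequence $x$ of type $\sigma$, define $f_x\in L^2(P_X)$ by $f_x(a)=\sigma(a)/p(a)-1$. Define $f_y\in L^2(P_Y)$ in the same way. Let $(Wf)(b)=\mathbb E[f(X)\mid Y=b]$. If $y$ is drawn given $x$, then $\mathbb E[f_y\mid x]=Wf_x$.

On either side, let $\Pi$ be the orthogonal projection onto functions that are constant on the connected components of the support graph of $P$. Then $W\Pi=\Pi W$. The norm $\rho$ of $W$ on $\ker\Pi$ is less than 1 (cf. Witsenhausen, 1975). Indeed, $\|Wf\|=\|f\|$ forces $f(X)=(Wf)(Y)$ almost surely, so $f$ is constant on components.

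Let $4\beta^2=\gamma$. Call $x$ *central* if $\|\Pi f_x\|\le\beta$ and $\|(1-\Pi)f_x\|\le\beta$, and use the same definition for $y$. By Hoeffding's inequality, both sequences of a joint draw are central except with probability $2^{-\Omega(k)}$.

Now draw $y$ given a central $x$. Each $y_i$ lies in the component of $x_i$, so $\|\Pi f_y\|=\|\Pi f_x\|$. Hoeffding's inequality also gives $\|f_y-Wf_x\|\le(1-\rho)\beta$ except with probability $2^{-\Omega(k)}$, uniformly in $x$. On this event,
$$\|(1-\Pi)f_y\|\le\rho\beta+(1-\rho)\beta=\beta,$$
so $y$ is central. Drawing $x$ given $y$ is symmetric. For small $c$, a union bound shows that all vertices are central with probability $1-o(1)$.

A central type has KL divergence at most $\log(1+2\beta^2)\le3\beta^2$ from the marginal. By the method of types, its probability is at least $2^{-3\beta^2k}/\mathrm{poly}(k)$. This exceeds $2^{-\gamma k}$ for large $k$. ∎

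**Lemma 5.** *Let $0<4\varepsilon<I=I(P)$, and put $M=2^{\lfloor k(I-4\varepsilon)\rfloor}$ and $N=2^{\lceil6\varepsilon k\rceil}$. Let $G_k=G(n_k,\theta_k)$, where $\log n_k=\Theta(k)$ and $1-\theta_k\le2^{-\Omega(k)}$. There are sources $R_k\preceq E_{N^2}$ and $A_k\sim B_k$ such that*
$$A_k\equiv P^k\otimes G_k,\qquad B_k\equiv E_M\otimes R_k\otimes G_k .$$

*Proof.* **Constructing $R_k$.** Let $s$, $t$ and $j$ range over the types of $x$, $y$ and $(x,y)$ that occur under $P^k$. Denote their probabilities by $\pi_s,\pi_t,\pi_j$. There are polynomially many types. Each $j$ determines marginal types $s(j),t(j)$ and a value $r_j$ of the density ratio.

Call $j$ *typical* if $|\log r_j-kI|\le\varepsilon k$ and $\pi_j\ge2^{-\varepsilon k}$. By Hoeffding's inequality, the other types have total probability $2^{-\Omega(k)}$. For typical $j$, put
$$w_j=\frac{r_j\pi_{s(j)}\pi_{t(j)}}{M}\in[2^{\varepsilon k},2^{5\varepsilon k+1}],\qquad m_j=\Big\lfloor\frac{N\pi_j}{\lceil w_j\rceil}\Big\rfloor .$$
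For all other $j$, put $m_j=w_j=0$.

Since $\sum_jm_j<N$, we can assign to each $j$ its own $m_j$ nonzero *shifts* in $\mathbb Z_N$. Since $\sum_jm_j\lceil w_j\rceil\le N$, we can assign to each shift of $j$ its own $\lceil w_j\rceil$ elements of $[N]$. Two parties share a uniform pair $(V,Z)\in[N]\times\mathbb Z_N$ and act as follows.

- Suppose $V$ is assigned to the shift $z$ of $j$. The first party outputs $(s(j),Z)$. The second outputs $(t(j),Z+z)$ with probability $w_j/\lceil w_j\rceil$, and $(t(j),Z)$ otherwise.
- Suppose $V$ is unassigned. They output $(s,Z)$ and $(t,Z)$. Here $s$ is drawn privately with probability proportional to $\pi_s-\sum_{j:s(j)=s}m_j\lceil w_j\rceil/N\ge0$, and $t$ is drawn likewise.

This defines $R_k\preceq E_{N^2}$. Its symbols have probabilities exactly $\pi_s/N$ and $\pi_t/N$.

A pair in the support has *color* $j$ if its second coordinates differ by a shift of $j$. Such a pair has probability $w_j/N^2$. Its ratio is therefore $r_j/M$ in $R_k$, and the corresponding pairs in the support of $E_M\otimes R_k$ have ratio $r_j$.

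Color $j$ has total probability $\pi'_j=m_jw_j/N\le\pi_j$. For typical $j$,
$$\pi_j'\ge\pi_j(1-1/w_j)-w_j/N\ge\pi_j-3\cdot2^{-\varepsilon k}.$$
Hence, for some $\gamma>0$ and all large $k$,
$$\sum_j(\pi_j-\pi'_j)\le2^{-2\gamma k}.\tag{1}$$

**Matching the densities.** In $P^k$, let the color of a pair be its joint type, and append a private uniform element of $[MN]$ to each variable. In $E_M\otimes R_k$, append to each symbol of type $s$ a private uniform sequence of type $s$, and do likewise for $t$.

In both resulting sources, a symbol of type $s$ has probability $\pi_s/(MN|s|)$, where $|s|$ is the number of sequences of that type. The same holds for $t$. In both, a pair of color $j$ has ratio $r_j$. Let $A_k$ and $B_k$ be the products of these two sources with $G_k$.

**Using the tag.** Call a forest *clean* if no tag is $\bot$, the tags on each side are distinct, and a point lies on a line only when their vertices are adjacent. Two distinct points lie on at most one line, and two distinct lines meet in at most one point. So a new vertex added to a clean forest conflicts with any given earlier vertex with probability at most $1/n_k$. After $q$ calls, the forest is clean except with probability at most
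$$2q^2/n_k+q(1-\theta_k).$$

In a clean forest, nonadjacent pairs have joint density zero. Every other answer is determined by the types and colors, through the same rule for $A_k$ and $B_k$. Up to the probability just bounded, we may therefore assume that this rule answers all density queries.

**Coupling the colors.** A joint draw has color $j$ with probability $\pi_j$ in $A_k$ and $\pi'_j$ in $B_k$. For a draw conditioned on any symbol of type $s=s(j)$, these probabilities are $\pi_j/\pi_s$ and $\pi_j'/\pi_s$. This follows from permutation symmetry in $P^k$ and translation symmetry in $R_k$. Conditioning on the other side is analogous.

By Lemma 4, with probability $1-o(1)$, all types reached in $A_k$ have probability at least $2^{-\gamma k}$. While this holds, (1) lets us couple each draw so that its colors agree except with probability $2^{-\gamma k}$. For $q=2^{ck}$ with $c$ small, all the failure probabilities sum to $o(1)$. ∎

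**Proof of Theorem 1.** Suppose first that $D=\varphi(I)$ as stated. For a $d$-bit source and $t\ge0$, we have $P(\log r<-t)\le2^{-t}$. We also have $P(\log r>d+t)\le2^{-t}$, because $r\le1/p(x)$. Thus $\mathbb E_P[(\log r)^2]=O(d^2)$.

An average of $O(\delta^{-2})$ values of $\log r$, clipped to $[0,d]$, therefore estimates $I$ with error $\delta d$. Choose $i$ with $d\le2^i<2d$, so that $\varphi(t)=2^i\varphi(t/2^i)$. Uniform continuity of $\varphi$ on $[0,1]$ shows that $D$ is easy.

Now suppose that $D$ is not hard. Below, $k$ ranges over powers of two, so $D(P^k)=kD(P)$. On nonnegative dyadic rationals, define
$$\varphi_0(m/2^i)=D(E_{2^m})/2^i.$$
By self-consistency, $\varphi_0$ is well defined and nondecreasing, and $\varphi_0(2u)=2\varphi_0(u)$. Put $\varphi(t)=\inf_{u>t}\varphi_0(u)$. Then $\varphi$ is nondecreasing and right-continuous, with $\varphi(2t)=2\varphi(t)$ and $\varphi(0)=0$.

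*Step 1: $D(P)\le\varphi(I(P))$.* We may assume $I=I(P)>0$. Let $u>I$ be dyadic, and choose $\varepsilon<I/4$ with $I+11\varepsilon<u$. Apply Lemma 5 with $G_k=G(2^{\lceil\varepsilon k\rceil},1)$.

We have $D(A_k)\ge kD(P)$. The source $B_k$ can be produced from at most $k(I+11\varepsilon)+5$ shared bits, so $D(B_k)\le k\varphi_0(u)$ for large $k$. Lemma 2 gives $D(P)\le\varphi_0(u)$.

*Step 2: $D(P\otimes K_N)\ge\varphi(I(P))$ for all $P$ and $N\ge4$.* Let $P_*=P^2\otimes K_N$. Choose a dyadic $u>I(P)$ and $\varepsilon>0$ with $2u<I(P_*)-4\varepsilon$. With $G_k$ from Lemma 3(b),
$$P_*^k\otimes G_k\ \preceq\ P_*^k\otimes K_N^k\ \equiv\ (P\otimes K_N)^{2k}.$$
Apply Lemma 5 to $P_*$ with this tag. Then $D(A_k)\le2kD(P\otimes K_N)$, and $D(B_k)\ge D(E_M)\ge2k\varphi_0(u)$ for large $k$. Lemma 2, with the roles of $A_k$ and $B_k$ exchanged, gives
$$D(P\otimes K_N)\ge\varphi_0(u)\ge\varphi(I(P)).$$

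*Step 3: $D(P)\ge\varphi(I(P))$.* By Step 2, $D(P^k\otimes K_{2^k})\ge k\varphi(I(P))$. On the other hand, $D(P^k\otimes U_{2^k})=kD(P)$. Lemmas 3(a) and 2 give the inequality. Hence $D=\varphi(I)$.

*Step 4: $\varphi$ is left-continuous.* Fix $t>0$. On a fixed, sufficiently large alphabet, choose sources $P_k$ with
$$t-I(K_{2^k})/k<I(P_k)<t.$$
Then $D(P_k^k\otimes K_{2^k})\ge k\varphi(t)$, whereas $D(P_k^k\otimes U_{2^k})\le k\varphi(t-)$. Lemmas 3(a) and 2 give $\varphi(t)\le\varphi(t-)$.

Finally, if $D$ is fully additive, then $D(E_{2^m})=mD(E_2)$, so $\varphi$ is linear. ∎

### A.3 Proofs in Section 4.2

A blind $q$-call estimator with critic access learns at most the *ratio matrix* $(r(x_i,y_j))_{i,j\le q}$ of $q$ independent draws. We reproduce this matrix with a source that lies between two symmetric ones.

**Lemma 6.** *Let $0\le m_-\le m_+$ and $s\ge1$ be integers, and let $0\le\lambda_-\le\lambda_+<1$. For every source $P$, there is a random source $B$ of size $2^{m_++s}$, with ratios in $[\lambda_-,2^{m_++s}]$, such that always*
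$$C_{2^{m_-},\lambda_+}\preceq B\preceq C_{2^{m_++s},\lambda_-}.$$
*The $q\times q$ ratio matrices of $P$ and $B$ are within total variation*
$$q\,P\big(r\notin[2^{m_-},2^{m_+}]\big)+q^2\,Q\big(r\notin[\lambda_-,\lambda_+]\big)+q^2\big(2^{-m_-}+2^{-s}+\lambda_+\big).$$

*Proof.* Put $M=2^{m_-}$ and $N=2^{m_+-m_-+s}$. Draw $M$ independent pairs from $P$ and form their ratio matrix. Clip its diagonal to $[2^{m_-},2^{m_+}]$ and its other entries to $[\lambda_-,\lambda_+]$. Call the result $(\rho_{\alpha\beta})$.

Both alphabets of $B$ are $[M]\times\mathbb Z_N$, and we call the first coordinate the *block*. We specify the ratio at $((\alpha,u),(\beta,v))$ as a function of $\alpha$, $\beta$ and the shift $v-u$.

- If $\alpha\ne\beta$, the ratio is $\rho_{\alpha\beta}$ at nonzero shifts. At shift zero it is $N\lambda_+-(N-1)\rho_{\alpha\beta}\ge\lambda_+$. Its average over shifts is $\lambda_+$.
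- If $\alpha=\beta$, choose $n_\alpha=\lfloor NM(1-\lambda_+)/\rho_{\alpha\alpha}\rfloor\le N$ *good* shifts, and give them ratio $\rho_{\alpha\alpha}$. Give the other shifts a common value that makes the average equal to $M(1-\lambda_+)+\lambda_+$. This value is at least $\lambda_+$. If $n_\alpha=N$, then $\lambda_+=0$ and $\rho_{\alpha\alpha}=M$, so the average is already correct.

Every row and column has average 1. Thus $B$ is a source with uniform marginals, and its ratios lie in $[\lambda_-,MN]$. Keeping only the blocks gives exactly $C_{M,\lambda_+}$.

Since the ratios are at least $\lambda_-$, we can write $B=(1-\lambda_-)B^\circ+\lambda_-U_{MN}$, where $B^\circ$ has uniform marginals. Applying the channel $B^\circ(\cdot\mid x)$ to the second variable of $C_{MN,\lambda_-}$ gives $B$. This proves both order relations.

Now take $q$ draws $(x_i,y_i)$ from $B$. The blocks $\alpha_i$ of the $x_i$ are independent, uniform, and independent of $(\rho_{\alpha\beta})$. We exclude three events.

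- Two of the blocks coincide. This has probability at most $q^2/M$.
- Some draw does not lie on a good shift within one block. For each draw, this has probability at most $\lambda_++2^{-s}$.
- For some $i\ne j$, the symbols $x_i$ and $y_j$ have the same second coordinate. For each pair, this has probability $1/N\le2^{-s}$.

Outside these events, the ratio matrix of $B$ is $(\rho_{\alpha_i\alpha_j})$. Given distinct blocks, this array has the law of the clipped ratio matrix of $P$. The first two terms of the stated bound cover the event that clipping changes an entry. ∎

**Proof of Theorem 2.** A draw from $Q$ can be obtained from two draws from $P$. With a normalized critic, $I=\mathbb E_PT$ and $L=-\mathbb E_QT$. With either critic, $I+L=\mathbb E_PT-\mathbb E_QT$. Since $T$ lies in an interval of length $2d$, Hoeffding's inequality shows that the stated measures are easy.

(a) Suppose $D$ is not hard. We first show that
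$$I(P)<I(P')\ \text{ and }\ L(P)<L(P')\quad\Longrightarrow\quad D(P)\le D(P').\tag{2}$$
This is clear if $P$ is independent. Otherwise $I=I(P)$ and $L=L(P)$ are positive. For small $\varepsilon$, apply Lemma 6 to $P^k$ with
$$m_-=\lfloor k(I-\varepsilon)\rfloor,\quad m_+=\lceil k(I+\varepsilon)\rceil,\quad s=\lceil\varepsilon k\rceil,\quad\lambda_\pm=2^{-k(L\mp\varepsilon)}.$$
By Hoeffding's inequality, the resulting source satisfies $B_k\sim P^k$. Construct $B'_k\sim P'^k$ in the same way, with primed parameters.

For small $\varepsilon$ and large $k$, we have $m_++s\le m'_-$ and $\lambda'_+\le\lambda_-$. Discarding shared bits and adding noise then gives
$$B_k\ \preceq\ H_k:=C_{2^{m_++s},\lambda_-}\ \preceq\ C_{2^{m'_-},\lambda'_+}\ \preceq\ B'_k .$$
By Lemma 2, for each $\delta>0$ there is a $k$ with
$$kD(P)\le D(H_k)+\delta k\le kD(P')+2\delta k.$$
This proves (2).

By full additivity, the differences $(I,L,D)(P')-(I,L,D)(P)$ form a subgroup $\Gamma$ of $\mathbb R^3$. By (2), it misses the open cone $O=\{x>0,\ y>0,\ z<0\}$. Its rational span misses $O$ because $O$ is a cone. Its real span then misses $O$ because $O$ is open.

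Some linear functional therefore vanishes on $\Gamma$ and is positive on $O$. It has the form $ax+by-cz$ with $a,b,c\ge0$, not all zero. Hence $aI+bL=cD$. Both $I$ and $L$ are positive on dependent sources, so $c>0$. This proves (a).

(b) If $D$ is not hard with an unnormalized critic, then it is not hard with a normalized one. So $D=aI+bL$ by (a). Compare $C_{2^k,\lambda}$ and $C_{2^{2k},\lambda'}$, where
$$(1-\lambda)/\lambda=2^{2k},\qquad(1-\lambda')/\lambda'=2^k.$$
Choose the constants $c_0=-\log\lambda$ and $c_0=-\log\lambda'$, respectively. Both critics then equal $\log(1+2^{3k})$ when $x=y$, and zero otherwise.

Except with probability $O(q^22^{-k})$, both sources produce the same diagonal matrix of critic values. They are therefore related by $\sim$. Their values of $(I,L)/k$ tend to $(1,2)$ and $(2,1)$. Lemma 2, applied in both directions, gives $a+2b=2a+b$, so $a=b$. ∎

### A.4 Proofs in Section 4.3

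**Proof of Theorem 3.** If $D=aI$, average $\log r$ over $O(d^2)$ draws, as in the proof of Theorem 1.

Conversely, suppose that $D$ can be estimated. Let $\ell$ be the group order and let $h=g^w$ be a random public key. An ElGamal encryption of $m\in\mathbb Z_\ell$ is $(g^u,h^ug^m)$ with $u$ uniform. Under DDH, encryptions of $0$ and $1$ are indistinguishable given $h$. This has the following consequence.

> (∗) Suppose that polynomial-size circuits turn $h$ and an encryption of a bit $b$ into a program for a source equivalent to $S_{\kappa,b}$. Then $|D(S_{\kappa,0})-D(S_{\kappa,1})|\le2$ for all large $\kappa$.

Otherwise, comparing the estimate with the midpoint of the two values would distinguish the encryptions with advantage at least $1/3$.

*Step 1: on rational sources, $D(P)$ depends only on the law of $r$ under $P$.* Let $P_0$ and $P_1$ have the same law of $r$. By splitting symbols privately, we may assume that all four marginals are uniform on $\mathbb Z_n$. Index the values of both ratios by $\mathbb Z_m$, and let $f_b(x,y)$ be the index of the ratio of $P_b$ at $(x,y)$.

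We use the encoding of Feige, Kilian and Naor (1994). For a uniform key $\omega=(\tau,\sigma,z)\in\Omega=\mathbb Z_n\times\mathbb Z_n\times\mathbb Z_m^n$, put
$$\alpha=\Big(x+\tau,\ \big(f_b(x,j-\sigma)+z_j\big)_{j\in\mathbb Z_n}\Big),\qquad\beta=(y+\sigma,\ z_{y+\sigma}).$$
For fixed $\omega$, the maps $x\mapsto\alpha$ and $y\mapsto\beta$ are injective. The value $f_b(x,y)$ equals entry $y+\sigma$ of the vector in $\alpha$ minus the last coordinate of $\beta$. This decoding rule does not depend on $b$.

Given $(x,y)$, the pair $(\alpha,y+\sigma)$ is uniform. So the law of $(\alpha,\beta)$ depends only on the law of $f_b(X,Y)$, which is the same for both $b$. We can therefore glue the two constructions along $(\alpha,\beta)$. This gives a fixed rational law of $(\alpha,\beta,\omega_0,\omega_1)$ in which each $(\alpha,\beta,\omega_b)$ has the law obtained from $P_b$.

Identify $\Omega$ with a subset of $\mathbb Z_\ell$. Given an encryption $(c_1,c_2)$ of $b$, the sampler draws $(\alpha,\beta,\omega_0,\omega_1)$ and a uniform $u\in\mathbb Z_\ell$. It outputs $((\alpha,t),(\beta,t))$, where
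$$t=\big(g^uc_1^{\omega_1-\omega_0},\ h^uc_2^{\omega_1-\omega_0}g^{\omega_0}\big).$$
Here $t$ is a uniformly random encryption of $\omega_b$, and it determines $\omega_b$. The sampled source is thus a relabeling of $P_b\otimes E_{\ell|\Omega|}$.

Its densities can be computed without knowing $b$. Each marginal equals $1/(n\ell|\Omega|)$ on its support. The joint density is zero if the two ciphertexts differ. Otherwise it is the decoded ratio divided by $n^2\ell|\Omega|$.

By (∗) and full additivity, $|D(P_0)-D(P_1)|\le2$. The same argument applies to $P_0^k$ and $P_1^k$ for each fixed $k$. Hence $D(P_0)=D(P_1)$.

*Step 2: this dependence is monotone.* Let $\mu=\sum_j\pi_j\delta_{\rho_j}$ be a finitely supported law with positive rational $\pi_j$ and $\rho_j$, where values may repeat. Choose $N$ so that every $N\pi_j\rho_j$ is an integer.

Let $S_N(\mu)$ be the source with $X=Y=(j,v)$, where $j$ has law $\pi$ and $v$ is uniform on $[N\pi_j\rho_j]$. Each symbol $(j,v)$ has probability $1/(N\rho_j)$, so its ratio is $N\rho_j$. Define
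$$F(\mu)=D(S_N(\mu))-D(E_N).$$
By Step 1 and full additivity, $F$ depends only on $\mu$. For the same reason, $D(P)=F(\mu)$ when $\mu$ is the law of $r$ under $P$. In particular, $F(\delta_{2^i})=ai$ for integers $i\ge0$, where $a=D(E_2)\ge0$.

Suppose that $\mu'=\sum_j\pi_j\delta_{\rho'_j}$ with $\rho'_j\ge\rho_j$. Write $\rho'_j/\rho_j=m_j/n_j$ with positive integers $m_j\ge n_j$. On the event $j$, append to $S_N(\mu)$ a pair $(X',Y')$, where $X'$ is uniform on $\mathbb Z_{m_j}$ and $Y'-X'$ is independent and uniform on $n_j$ residues. The new source has ratio $N\rho_j'$ on this event, and it can be processed into $S_N(\mu)$. Hence $F(\mu)\le F(\mu')$.

*Step 3: clipping the ratio has little effect.* Let $P$ be rational with $I=I(P)>0$, and let $0<\varepsilon<I$. Let $\mu_0$ be the law of $r$ under $P^k$. Let $\mu_1$ be its law after clipping to
$$[2^{\lfloor k(I-\varepsilon)\rfloor},\ 2^{\lceil k(I+\varepsilon)\rceil}].$$
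Both laws have $\mathrm{poly}(k)$ atoms, whose values and weights have $\mathrm{poly}(k)$ bits. Take $k$ to be a sufficiently large constant multiple of $\kappa$. By Hoeffding's inequality, the two laws are then within total variation $1/\ell$. We can thus write
$$\mu_b=(1-1/\ell)\,\nu+(1/\ell)\,\nu_b ,$$
where $\nu$ is the normalized minimum of $\mu_0$ and $\mu_1$. All three laws $\nu,\nu_0,\nu_1$ have rational descriptions of polynomial size.

Choose one $N$, with polynomially many bits, that is valid for both of these representations. Use disjoint sets of symbols for the atoms of $\nu$, $\nu_0$ and $\nu_1$.

Given an encryption of $b$, the sampler draws a uniform $w'\in\mathbb Z_\ell$. If $g^{w'}\ne h$, it samples from the part belonging to $\nu$. If $g^{w'}=h$, which has probability $1/\ell$, it decrypts $b$ and samples from the part belonging to $\nu_b$. The result is exactly $S_N(\mu_b)$.

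The density circuit assigns $1/(N\rho_j)$ to each symbol $(j,v)$ from any of the three parts. It assigns the same value to a pair of equal symbols, and zero to a pair of unequal symbols. This circuit does not depend on $b$, and it is correct whenever $p(x)p(y)>0$.

By (∗), $|F(\mu_0)-F(\mu_1)|\le2$ for large $\kappa$. Step 2 now gives
$$a\lfloor k(I-\varepsilon)\rfloor-2\ \le\ kD(P)\ \le\ a\lceil k(I+\varepsilon)\rceil+2 .$$
Let $\kappa\to\infty$ and then $\varepsilon\to0$. We obtain $D(P)=aI(P)$. This also holds when $I(P)=0$, by the independence test. ∎

### A.5 Proofs in Section 5

**Proof of Theorem 4.** For $0\le n\le d$, let $f(n)=\hat I(E_{2^n})$ and $e(n)=f(n)-an$. Then $e(d)=0$, and
$$|e(n+m)-e(n)-e(m)|\le\eta\qquad\text{when }n+m\le d.$$
We use a standard stability argument. Let $n$ maximize $|e(n)|$, with maximum value $e_*$. If $n\le d/2$, then $e_*\ge|e(2n)|\ge2e_*-\eta$. Otherwise $|e(d-n)|\ge e_*-\eta$, and so $e_*\ge|e(2d-2n)|\ge2e_*-3\eta$. In both cases,
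$$|f(n)-an|\le3\eta\qquad(0\le n\le d).\tag{3}$$

Let $P_1=P\otimes E_{2^{2s}}$. Under $P_1$, the log ratio lies in $[u+2s,v+2s]$ except with probability $1/(20q)$. Under the product of its marginals, the ratio is nonzero with probability at most $2^{-2s}$.

Apply Lemma 6 to $P_1$ with $m_-=u+2s\ge s$, $m_+=v+2s$ and $\lambda_\pm=0$. This gives a random source $B$ with
$$E_{2^{u+2s}}\preceq B\preceq E_{2^{v+3s}}.$$
Both $P_1$ and $B$ have size at most $2^{d/2}$. We also have $q^22^{-s}\le1/64$ and $d/4\ge3s$. By Lemmas 1 and 6, the outputs on $\tilde P_1$ and $\tilde B$ are within total variation
$$\frac1{20}+q^22^{-2s}+2q^22^{-s}+12q^22^{-d/4}<\frac13 .$$

By hypothesis 1, the output on $\tilde P_1$ is within $2\eta$ of $\hat I(P_1)$ with probability at least $2/3$. Likewise, the output on $\tilde B$ is at most $f(v+3s)+2\eta$ and at least $f(u+2s)-2\eta$ with probability at least $2/3$. These two ranges must intersect, so
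$$f(u+2s)-4\eta\ \le\ \hat I(P_1)\ \le\ f(v+3s)+4\eta .$$
Hypothesis 2 gives $|\hat I(P_1)-\hat I(P)-f(2s)|\le\eta$. Combining these bounds with (3) yields
$$au-11\eta\ \le\ \hat I(P)\ \le\ a(v+s)+11\eta.\qquad∎$$
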